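# Concave programming for minimizing the zero-norm: exact formulations with data-independent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a polyhedral set, we study when a smooth concave approximation of the zero-norm has only sparsest points as minimizers. Rinaldi, Schoen and Sciandrone proved equivalence for four such approximations when their parameters are sufficiently extreme. The parameter values obtainable from their argument depend on the vertices of the polyhedron. We replace the vertices by a *margin*, which every polyhedron has and which can be read off the data in feature selection. If the margin is $\gamma$ and the minimum zero-norm is $s$, the exponential approximation is exact for all $\alpha\ge s/\gamma$, and this threshold is best possible. For feature selection with data in $[-1,1]$ the threshold is $\alpha=s$, whatever the size and conditioning of the data. For an arbitrary system of linear inequalities with coefficients in $[-1,1]$, we prove that exactness fails only on a set of constraint tolerances of measure at most $(s+1)\ln(s+1)/\alpha$. This bound is asymptotically sharp. We also treat the other three approximations, and give an explicit condition for eliminating null variables in the Frank-Wolfe algorithm.

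**Keywords** Zero-norm · Concave optimization · Exact approximation · Feature selection · Frank-Wolfe algorithm

## 1 Introduction

Let $P\subset R^n$ be a nonempty set, typically a polyhedron, with $0\notin P$. We are interested in the problem

$$s=\min_{x\in P}\|x\|_0, \tag{1}$$

where $\|x\|_0$ counts the nonzero components of $x$. Its solutions are called *sparsest points*. A basic NP-hard instance [1] is feature selection for linear classifiers. Given points $u^1,\dots,u^m\in R^n$ with labels $c_l=\pm1$, one takes

$$P=\{x:\ \text{there is }\theta\in R\text{ with } c_l(x^Tu^l+\theta)\ge1,\ l=1,\dots,m\}. \tag{2}$$

By a *penalty* we mean a continuous, concave, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The concave approach replaces (1) by

$$\min_{x\in P}F(x),\qquad F(x)=\sum_{i=1}^n\varphi(|x_i|). \tag{3}$$

We say that (3) is *exact* on $P$ if all its solutions are sparsest points. Rinaldi, Schoen and Sciandrone [11] consider four penalties. Up to additive constants and positive factors, these are

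$$\varphi(t)=1-e^{-\alpha t},\qquad \alpha>0, \tag{4}$$

$$\varphi(t)=1-(1+t/\epsilon)^{-p},\qquad \epsilon>0,\ p\ge1, \tag{5}$$

$$\varphi(t)=\ln(1+t/\epsilon),\qquad \epsilon>0, \tag{6}$$

$$\varphi(t)=(t+\epsilon)^p-\epsilon^p,\qquad \epsilon>0,\ 0<p<1. \tag{7}$$

Penalty (4) is due to Mangasarian [7] and was tested in [3]. Penalty (6) comes from [13], while (5) and (7) were introduced in [11]. Theorem 1 and Propositions 3–6 of [11] show that, on a polyhedron with a vertex, some solution of (3) is sparsest once the parameters are sufficiently extreme. The proof uses the finiteness of the vertex set and gives no parameter values.

Later results on strictly increasing penalties follow the same route. Fung and Mangasarian [4] treat $\varphi(t)=t^p$. For linear equations, Peng, Yue and Li [9] obtain the sufficient condition $p<\ln(1+1/s)/\ln(R/r)$. Here $R$ bounds the solutions and $r$ is the smallest nonzero coordinate of a vertex of an associated polytope. Vertex arguments also underlie the results of [14] on noisy systems and of [8] on shallow neural networks. Applied to (4), the argument gives the condition $\alpha\ge\ln(s+1)/r$. But $r$ is generally unknown, and it can be arbitrarily small for normalized data in dimension two.

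More is known for penalties that are constant beyond a breakpoint, such as capped-$\ell_1$ and SCAD. Le Thi et al. [5] and Liu, Bi and Pan [6] prove their exactness by exact penalization. The threshold in [6] is determined by a lower bound on the $s$-th largest component of the feasible points. These arguments do not cover (4)–(7), for which adding a small component can pay off by reducing the large ones.

We prove two kinds of results, neither of which depends on $r$.

- Every polyhedron has a margin $\gamma>0$, and for (2) with data in $[-1,1]$ one can take $\gamma=1$. Penalties (4) and (5) are exact on all sets with margin $\gamma$ and optimal value $s$ **if and only if** $\gamma\varphi'(0)\ge s$. A companion theorem for arbitrary penalties contains Propositions 3–6 of [11], with explicit parameters.
- For arbitrary normalized constraints, whose margin may be tiny, exactness can fail only on a small set of constraint tolerances. For (4) and (5) we bound its measure in terms of $s$ and the parameters alone. The bound is optimal within a factor of two.

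Section 2 contains the general theorems, and Sect. 3 applies them to (4)–(7). Section 4 deals with the Frank-Wolfe algorithm. The examples establishing sharpness are in Sect. 5.

## 2 General results on exactness

In this section $P$ need not be polyhedral or convex. We write $|x|$ for the vector of absolute values, $x_J$ for the subvector indexed by $J$, and $e$ for a vector of ones. By concavity, every penalty satisfies

$$\varphi(u)\ge u\,\frac{\varphi(t)}{t}\qquad(0\le u\le t,\ t>0). \tag{8}$$

The following property takes the place of the finiteness assumption of [11].

**Definition 1** A number $\gamma>0$ is a *margin* of $P$ if, for every $x\in P$ and every index set $J$ with $\mu=\|x_J\|_1<\gamma$, there is $x'\in P$ such that

$$x'_J=0,\qquad |x'|\le\frac{|x|}{1-\mu/\gamma}.$$

This abstracts the familiar observation that small weights of a linear classifier can be deleted if the remaining weights are rescaled.

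**Proposition 1**

(i) *Let $P$ be a polyhedron. Let $r$ be the smallest nonzero absolute value of a coordinate of a vertex of $P\cap O$, where $O$ ranges over the closed orthants. Then $r$ is a margin of $P$. Moreover, (3) has a solution for every penalty.*

(ii) *Let $b$ be a positive vector and let*
$$P=\{x:\ x_i\ge0\ (i\in I),\ \ Ax+B\theta\ge b\text{ for some vector }\theta\}.$$
*If $|a_{li}|\le b_l/\gamma$ for all $l,i$, then $\gamma$ is a margin of $P$.*

(iii) *Any union of sets with margin $\gamma$ has margin $\gamma$.*

*Proof* (i) Let $x\in P$. After changing signs we may assume $x\ge0$. The polyhedron $P\cap R^n_+$ contains no line and its recession directions are nonnegative. Hence $x\ge\sum_q\lambda_qv^q$ for some convex combination of its vertices. In particular $F(x)\ge\min_qF(v^q)$. There are finitely many orthants and vertices, so (3) has a solution.

Suppose $\mu=\|x_J\|_1<r$. Put $Q=\{q:v^q_J=0\}$ and $\nu=\sum_{q\in Q}\lambda_q$. Then $\mu\ge r(1-\nu)$, so $\nu\ge1-\mu/r>0$. The point $x'=\nu^{-1}\sum_{q\in Q}\lambda_qv^q$ has the required properties.

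(ii) Setting $x_J$ to zero decreases row $l$ of $Ax+B\theta$ by at most $b_l\mu/\gamma$. Dividing the resulting vector and $\theta$ by $1-\mu/\gamma$ restores feasibility.

(iii) This is immediate from the definition. □

The margin in (ii) can be arbitrarily larger than $r$. For $0<\eta<1$, the set $\{x\in R^2_+:x_1\ge1,\ (1-\eta)x_1+x_2\ge1\}$ has margin $1$ and has the vertex $(1,\eta)$.

**Theorem 1** *Let $\varphi$ be a continuously differentiable penalty with $\lim_{t\to\infty}\varphi(t)=1$. Suppose that, for some $K>0$,*

$$Kt^2\varphi'(t)\le\varphi(t)^2\qquad\text{for all }t>0. \tag{9}$$

*Let $P$ have margin $\gamma$.*

(i) *Let $k$ be an integer with $1\le k\le K\gamma$. Let $x\in P$ satisfy $\|x\|_0>k$ and $F(x)<k$. Then there is $x'\in P$, supported on the $k$ largest components of $|x|$, with $F(x')<F(x)$.*

(ii) *If $K\gamma\ge s$, then (3) is exact on $P$, and $s-1\le\inf_PF<s$.*

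*Proof* Inequality (9) says that $\varphi'/\varphi^2\le1/(Kt^2)$. Integration gives

$$\frac1{\varphi(u)}-\frac1{\varphi(z)}\le\frac1K\Big(\frac1u-\frac1z\Big)\qquad(0<u<z). \tag{10}$$

Letting $z\to\infty$, we obtain

$$\Big(1+\frac1{Ku}\Big)\varphi(u)\ge1\qquad(u>0). \tag{11}$$

(i) Put $y=|x|$ and order the indices so that $y_1\ge\dots\ge y_n$. Let $t=y_k$ and $\mu=\sum_{i>k}y_i$. Both numbers are positive, and (8) gives

$$\sum_{i>k}\varphi(y_i)\ge\mu\,\frac{\varphi(t)}t. \tag{12}$$

If $\mu\ge\gamma$, then (11), (12) and $\gamma\ge k/K$ yield

$$F(x)\ge\Big(k+\frac\gamma t\Big)\varphi(t)\ge k\Big(1+\frac1{Kt}\Big)\varphi(t)\ge k,$$

contrary to the hypothesis. Thus $\mu<\gamma$.

For $i\le k$ put $z_i=y_i/(1-\mu/\gamma)$. By Definition 1 there is $x'\in P$ with $|x'_i|\le z_i$ for $i\le k$ and $x'_i=0$ for $i>k$. We have $1/y_i-1/z_i=\mu/(\gamma y_i)$. Using (10), and then $\varphi(z_i)<1$, $K\gamma\ge k$ and (8), we get

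$$\varphi(z_i)-\varphi(y_i)\le\varphi(z_i)\,\frac{\mu}{K\gamma}\,\frac{\varphi(y_i)}{y_i}<\frac\mu k\,\frac{\varphi(t)}t.$$

Summing over $i\le k$ and applying (12) gives $F(x')\le\sum_{i\le k}\varphi(z_i)<F(x)$.

(ii) Since $\varphi<1$, every sparsest point has $F<s$. Hence every minimizer has $F<s$, and by (i) with $k=s$ it has at most $s$ nonzero components. If $s\ge2$ and some $x\in P$ had $F(x)<s-1$, then (i) with $k=s-1$ would contradict the definition of $s$. For $s=1$ the lower bound is trivial. □

Part (i) applies to every feasible point. It therefore also converts approximate solutions of (3) into sparse feasible points.

We now turn to arbitrary penalties. For an integer $s\ge1$ and $R>0$, define

$$\rho(s,R)=(s+1)\,\varphi^{-1}\Big(\frac{s}{s+1}\,\varphi(R)\Big). \tag{13}$$

If $\varphi$ is bounded we also allow $R=\infty$, with $\varphi(\infty)=\sup\varphi$.

**Theorem 2** *Let $\varphi$ be any penalty. Suppose that $P$ has margin $\gamma$ and a sparsest point $x^\star$ with $\|x^\star\|_\infty\le R$. If $\rho(s,R)<\gamma$, then (3) is exact on $P$.*

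*Proof* Put $\Lambda=(s+1)\varphi(\gamma/(s+1))$. The hypothesis gives $F(x^\star)\le s\varphi(R)<\Lambda$.

We first note a lower bound. Suppose that a vector $v\ge0$ has $s+1$ components that are at least $t>0$, and that its components not exceeding $t$ have sum at least $\gamma$. Then

$$F(v)\ge\max\Big\{(s+1)\varphi(t),\ \gamma\frac{\varphi(t)}t\Big\}\ge\Lambda. \tag{14}$$

The first inequality uses (8). For the second, use the first term if $t\ge\gamma/(s+1)$, and the second term together with (8) otherwise.

Suppose that $x$ solves (3) and $\|x\|_0>s$. Then $F(x)<\Lambda$. Order $y=|x|$ decreasingly and put $\mu=\sum_{i>s}y_i>0$. If $\mu\ge\gamma$, then (14) with $t=y_{s+1}$ gives a contradiction. So $\mu<\gamma$.

Put $z_i=y_i/(1-\mu/\gamma)$ for $i\le s$. We have $y_s+\mu\ge\gamma$, since otherwise Definition 1 would give a feasible point with fewer than $s$ nonzero components. Hence $z_s\ge\gamma$. For $0\le\lambda\le1$ define

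$$v_i(\lambda)=(1-\lambda)z_i\quad(i\le s),\qquad v_i(\lambda)=\lambda\gamma\,y_i/\mu\quad(i>s).$$

Then $v(\mu/\gamma)=y$. By Definition 1 there is $x'\in P$ with $|x'|\le v(0)$, so $F(v(0))\ge F(y)$. The function $\lambda\mapsto F(v(\lambda))$ is concave. It follows that

$$F(v(\lambda))\le F(y)<\Lambda\qquad(\mu/\gamma\le\lambda\le1).$$

By continuity there is $\lambda\in[\mu/\gamma,1)$ with $v_s(\lambda)=v_{s+1}(\lambda)=:t>0$. The vector $v(\lambda)$ is then ordered decreasingly, and

$$\sum_{i\ge s}v_i(\lambda)=(1-\lambda)z_s+\lambda\gamma\ge\gamma.$$

This contradicts (14). □

When no useful margin is available, the same quantity $\rho$ controls how often exactness can fail. We let the feasible set depend on a tolerance $\tau$.

**Assumption 1** *The sets $P(\tau)\subseteq R^n$, defined for real $\tau$, are nondecreasing in $\tau$. If $x\in P(\tau)$, then the vector obtained by setting $x_i$ to zero belongs to $P(\tau+|x_i|)$.*

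This holds for every system

$$P(\tau)=\{x:\ Ax\ge b-\tau e\},\qquad |a_{li}|\le1, \tag{15}$$

where $b$ is arbitrary and equations may be written as pairs of inequalities. It also holds for $\{x:\|Ax-b\|\le\tau\}$, in any norm for which the columns of $A$ have norm at most one. It is preserved by intersection with a fixed box containing the origin.

**Theorem 3** *Let $\varphi$ be any penalty and let Assumption 1 hold. Fix $s$ and $R$ as in (13). Let $E$ be the set of $\tau$ such that*

- *$P(\tau)$ has a sparsest point $x^\star$ with $\|x^\star\|_0\le s$ and $\|x^\star\|_\infty\le R$, and*
- *problem (3) is not exact on $P(\tau)$.*

*Then the outer Lebesgue measure of $E$ is at most $\rho(s,R)$.*

*Proof* Write $\rho=\rho(s,R)$, $M=s\varphi(R)$ and $\bar t=\rho/(s+1)$. Then $\varphi(\bar t)/\bar t=M/\rho$. The function

$$V(\tau)=\min\Big\{M,\ \inf_{x\in P(\tau)}F(x)\Big\}$$

is nonincreasing and takes values in $[0,M]$.

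Let $\tau\in E$, and let $k\le s$ be the minimum zero-norm on $P(\tau)$. There is a minimizer $x$ of $F$ on $P(\tau)$ with $\|x\|_0\ge k+1$. Let $t$ be the smallest nonzero component of $|x|$. Then

$$(k+1)\varphi(t)\le F(x)\le k\varphi(R)\le M.$$

It follows that $V(\tau)=F(x)$ and $t\le\bar t$. Deleting this component gives a point of $P(\tau+t)$. By (8),

$$V(\tau+t)\le V(\tau)-\varphi(t)\le V(\tau)-\frac M\rho\,t.$$

The claim now follows from Lemma 1 of the Appendix, with $\kappa=M/\rho$. □

## 3 Explicit parameters for the concave formulations

We begin with the two bounded penalties.

**Proposition 2** *Let $P$ have margin $\gamma$. Formulation (4) is exact on $P$ if $\alpha\ge s/\gamma$. Formulation (5) is exact on $P$ if $\epsilon\le p\gamma/s$.*

*Proof* We check (9) with $K=\varphi'(0)$ and apply Theorem 1. For (4), $K=\alpha$ and (9) reduces to $\alpha t/2\le\sinh(\alpha t/2)$. For (5), $K=p/\epsilon$. Writing $1+t/\epsilon=e^{2w}$, inequality (9) becomes $p\sinh w\le\sinh(pw)$. This holds for $p\ge1$ and $w\ge0$ by convexity. □

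**Corollary 1** *Consider a feasible feature selection problem (2) in which the values of each feature lie in an interval of length $\Delta$. Formulation (4) is exact if $\alpha\ge s\Delta/2$, and formulation (5) is exact if $p/\epsilon\ge s\Delta/2$.*

*Proof* A translation of the data is absorbed by $\theta$ and does not change $P$. We may therefore assume $|u^l_i|\le\Delta/2$. Proposition 1(ii) then gives the margin $2/\Delta$. □

Thus $\alpha=n$ is always exact for data in $[-1,1]$. For data in $[0,1]$, the value $\alpha=5$ used in [3, 11] is exact whenever ten features suffice to separate the classes. By Proposition 1(iii), Corollary 1 remains true if a prescribed number of the constraints in (2) may be violated.

Next we evaluate (13).

**Proposition 3** *For (4) and (5), respectively,*

$$\rho(s,\infty)=\frac{(s+1)\ln(s+1)}\alpha,\qquad \rho(s,\infty)=(s+1)\big((s+1)^{1/p}-1\big)\epsilon. \tag{16}$$

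*Let $R<\infty$ and $L=\ln(1+R/\epsilon)$. For (7), and for (6) on setting $p=0$,*

$$\rho(s,R)\le(s+1)(R+\epsilon)\exp\Big(-\frac1{(s+1)(p+1/L)}\Big). \tag{17}$$

*Proof* Solving $\varphi(t)=s/(s+1)$ gives (16). For (17), put $\bar t=\rho(s,R)/(s+1)$. For (6) we have $\bar t+\epsilon=(R+\epsilon)e^{-L/(s+1)}$. For (7),

$$\bar t+\epsilon=(R+\epsilon)\Big(1-\frac{1-e^{-pL}}{s+1}\Big)^{1/p}.$$

Now use $1-u\le e^{-u}$ and $1-e^{-pL}\ge pL/(1+pL)$. □

These bounds tend to zero as $\alpha\to\infty$ in (4), as $\epsilon\to0$ in (5) and (6), and as $(p,\epsilon)\to(0,0)$ in (7). Proposition 1(i) and Theorem 2 therefore imply Propositions 3–6 of [11]. The conclusion now holds for all minimizers, and $P$ need not have a vertex. The additional requirement in [11, Proposition 3] that $\epsilon^p$ be small is also unnecessary.

For general linear systems we obtain a result in the spirit of smoothed analysis [12]. A related use of random perturbations, to obtain polynomial gaps in discrete optimization, appears in [2].

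**Corollary 2** *Let $A\in R^{m\times n}$ have entries in $[-1,1]$, let $b\in R^m$ and $\sigma>0$, and let $\varphi$ be (4) or (5).*

(i) *Suppose that $Ax\ge b$ has a solution with at most $s$ nonzero components. If $\tau$ is uniform on $[0,\sigma]$, then (3) is exact on (15) with probability at least $1-\rho(s,\infty)/\sigma$. For (4), the failure probability is therefore at most $\delta$ when*
$$\alpha\ge\frac{(s+1)\ln(s+1)}{\sigma\delta}.$$

(ii) *Let $g\in R^m$ be a standard Gaussian vector. The probability that $F$ has a minimizer on $\{x:Ax\ge b+\sigma g\}$ that is not sparsest is at most $\rho(n,\infty)\sqrt m/(\sigma\sqrt{2\pi})$.*

*Proof* The optimal values of (1) and (3) are Borel functions of the right-hand side, since their strict sublevel sets are countable unions of compact sets. The failure events are thus projections of Borel sets, and hence Lebesgue measurable.

Part (i) is Theorem 3 with $R=\infty$. For (ii), write $\sigma g=g'-\tau e$ with $g'$ orthogonal to $e$. The scalar $\tau$ is independent of $g'$ and is Gaussian with variance $\sigma^2/m$. Its density is at most $\sqrt m/(\sigma\sqrt{2\pi})$. Condition on $g'$ and apply Theorem 3 with $s=n$. □

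## 4 Null variables in the Frank-Wolfe algorithm

Let $P$ be a polyhedron and let $\varphi$ be a penalty that is continuously differentiable on $[0,\infty)$. Problem (3) amounts to minimizing $\sum_i\varphi(y_i)$ over

$$T=\{(x,y):\ x\in P,\ -y\le x\le y\}.$$

From a point $(x^k,y^k)$, the Frank-Wolfe algorithm with unit stepsize moves to a vertex solution of

$$\min_{(x,y)\in T}\ \sum_{i=1}^n\varphi'(y^k_i)\,y_i. \tag{18}$$

It stops at a stationary point after finitely many steps [7]. The faster variant FW1-RD of [11] permanently removes each variable that becomes zero. Propositions 8 and 9 of [11] justify this when $\varphi'(0)$ exceeds an unspecified constant, which comes from the linear programs solved during the run. The margin gives an explicit condition.

**Proposition 4** *Let $P$ have margin $\gamma$, and let $(x^k,y^k)\in T$ satisfy $F(y^k)<\gamma\varphi'(0)$. Then every solution of (18) has $y_i=0$ whenever $y^k_i=0$. The same is true at all later iterations.*

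*Proof* Let $J=\{i:y_i^k=0\}$, and let $(x,y)$ solve (18), with value $C$. The weights are positive, so $y=|x|$. Since $t\varphi'(t)\le\varphi(t)$,

$$C\le\sum_i\varphi'(y^k_i)y_i^k\le F(y^k)<\gamma\varphi'(0).$$

Hence $\mu=\|x_J\|_1\le C/\varphi'(0)<\gamma$. Take $x'$ from Definition 1. If $\mu>0$, the point $(x',|x'|)\in T$ has value at most

$$\frac{C-\varphi'(0)\mu}{1-\mu/\gamma}<C,$$

which is impossible. So $\mu=0$. Finally, concavity gives $F(y)\le F(y^k)$, so the hypothesis persists. □

For (4) and (5) we have $F<n$ everywhere. If $\gamma\varphi'(0)\ge n$, the formulation is therefore exact, and from any feasible starting point the full and reduced linear programs have the same solutions. In particular, FW1-RD then stops at a stationary point of the full problem.

## 5 Worst-case examples

The first example shows that the thresholds of Proposition 2 cannot be improved.

**Proposition 5** *Let $s,j\ge1$ be integers and let $0<\gamma\le R<\infty$. There is a feature selection problem (2), with data in $[-1/\gamma,1/\gamma]$ and hence with margin $\gamma$, that has optimal value $s$ and a sparsest point with $\|x^\star\|_\infty=R$. For this problem, no solution of (3) is sparsest if*

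$$(s+j)\,\varphi(\gamma/j)<s\,\varphi(R). \tag{19}$$

*Proof* Take variables $x=(w,v)\in R^s\times R^{s+j}$ and the constraints

$$\frac{w_i}R+\frac1\gamma\sum_{l\in J}v_l\ge1\qquad\big(1\le i\le s,\ \ J\subset\{1,\dots,s+j\},\ |J|=j\big).$$

This set has the form (2). Indeed, give each coefficient vector $u$ the label $+1$ and give $-u$ the label $-1$. The two constraints together read $x^Tu\ge1+|\theta|$.

If $\|x\|_0\le s$, then $v_J=0$ for some $J$ of size $j$. Hence $w_i\ge R$ for all $i$, and so $v=0$. Thus the optimal value is $s$, it is attained at $(Re,0)$, and every sparsest point has $F\ge s\varphi(R)$. The feasible point $(0,(\gamma/j)e)$ has $F=(s+j)\varphi(\gamma/j)$. □

As $j\to\infty$, the left side of (19) tends to $\gamma\varphi'(0)$. So every penalty with $\sup\varphi=1$ and $\gamma\varphi'(0)<s$ fails on one of these problems. Together with Proposition 2, this proves the following.

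**Corollary 3** *Penalties (4) and (5) are exact on every set with margin $\gamma$ and optimal value $s$ if and only if $\gamma\varphi'(0)\ge s$. The same criterion holds within the class of feature selection problems with data in $[-1/\gamma,1/\gamma]$. No penalty with supremum one achieves this with a slope at the origin smaller than $s/\gamma$.*

For an unbounded penalty, (19) holds when $R$ is large. The dependence on $R$ in Theorem 2 is therefore unavoidable for (6) and (7).

The second example concerns Theorem 3.

**Proposition 6** *Let $\varphi$ be a penalty with supremum one, and put $t_j=\varphi^{-1}(j/(j+1))$. For every $s\ge1$ and $0<\eta<1$ there are a system (15) and a set of tolerances of measure*

$$(1-\eta)^2\sum_{j=1}^st_j$$

*on which the minimum zero-norm is at most $s$ and no solution of (3) is sparsest.*

*Proof* Put $d_j=(1-\eta)t_j$ for $1\le j\le s$, and $\tau_j=\sum_{l=j+1}^sd_l$ for $0\le j\le s$. The numbers $d_j$ increase with $j$, and $(j+1)\varphi(d_j)<j$. Choose $H>\tau_0/\eta$ so large that

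$$j\,\varphi(\eta H-\tau_0)>(j+1)\varphi(d_j)\qquad(j=1,\dots,s). \tag{20}$$

Let $Z$ consist of $2s$ vectors $u^j,v^j$, $1\le j\le s$, whose supports partition the coordinates. The vector $u^j$ has $j$ nonzero components, all equal to $H$. The vector $v^j$ has $j+1$ nonzero components, all equal to $d_j$. Set $\ell(u^j)=\ell(v^j)=\tau_j$. Write $x^{(z)}$ for the vector that agrees with $x$ on the support of $z$ and is zero elsewhere. Define

$$h(x)=\min_{\lambda\ge0,\ \sum_z\lambda_z=1}\ \sum_{z\in Z}\Big(\lambda_z\ell(z)+\|x^{(z)}-\lambda_zz\|_1\Big). \tag{21}$$

This function is finite, convex, piecewise linear and $1$-Lipschitz for the $\ell_1$ norm. It is therefore a maximum of finitely many affine functions whose gradients have entries in $[-1,1]$. Hence $P(\tau)=\{x:h(x)\le\tau\}$ has the form (15).

Fix $j$ and $\tau\in[\tau_j,\tau_{j-1}-\eta d_j]$. Both $u^j$ and $v^j$ belong to $P(\tau)$. Let $x\in P(\tau)$ satisfy $\|x\|_0\le j$, and let $\lambda$ attain the minimum in (21). We claim that the summand of each $z\ne u^j$ is at least $\lambda_z\tau_{j-1}$.

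- If $z=u^l$ or $z=v^l$ with $l<j$, then $\ell(z)\ge\tau_{j-1}$.
- If $z=v^l$ with $l\ge j$, then $x$ vanishes on at least $l+1-j$ coordinates of the support of $z$, and $\tau_l+(l+1-j)d_l\ge\tau_{j-1}$.
- If $z=u^l$ with $l>j$, then $x$ vanishes on at least one coordinate of the support of $z$, and $H\ge\tau_{j-1}$.

This proves the claim. With $\nu=\lambda_{u^j}$, it gives

$$\tau\ge\nu\tau_j+(1-\nu)\tau_{j-1}+\|x^{(u^j)}-\nu u^j\|_1.$$

Consequently $\nu d_j\ge\tau_{j-1}-\tau\ge\eta d_j$ and $\|x^{(u^j)}-\nu u^j\|_1\le\tau_0$. So $x$ has $j$ components that are at least $\eta H-\tau_0>0$.

The minimum zero-norm on $P(\tau)$ is therefore $j$. By (20), every sparsest point has a larger value of $F$ than $v^j$. The intervals of tolerances considered are disjoint, and their total length is $(1-\eta)\sum_jd_j$. □

For (4) and (5) the sequence $t_j$ is concave with $t_0=0$. Hence

$$\sum_{j=1}^st_j\ge\frac{(s+1)t_s}2=\frac{\rho(s,\infty)}2,$$

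and Theorem 3 is optimal within a factor of two. For (4) the sum equals $\ln((s+1)!)/\alpha$, whose ratio to $\rho(s,\infty)$ tends to one as $s\to\infty$.

## 6 Conclusions

We have given the equivalence theorem of [11] a quantitative form that does not depend on the vertices of the feasible set. For the two bounded formulations, the exact worst-case condition is $\gamma\varphi'(0)\ge s$. In feature selection this condition involves only the range of the data and the number of features needed. For arbitrary normalized linear systems, parameters depending only on the sparsity level and on a prescribed measure are exact outside a set of tolerances of that measure, and such an exceptional set cannot be avoided.

The exactness results concern global minimizers of (3), which remain hard to compute. For the unbounded penalties (6) and (7) we have explicit sufficient conditions and necessary ones, but we have not determined the exact thresholds.

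## Appendix

The proof of Theorem 3 uses a form of the rising sun lemma of Riesz [10]. We include a proof that covers discontinuous functions.

**Lemma 1** *Let $V$ be a nonincreasing function from the real line to $[0,M]$, and let $\kappa>0$. Suppose that for each $\tau\in E$ there is $t>0$ with $V(\tau+t)\le V(\tau)-\kappa t$. Then $E$ has outer measure at most $M/\kappa$.*

*Proof* Fix $0<c<\kappa$ and put $U(\tau)=\inf_{t\ge0}\{V(\tau+t)+ct\}$. This function is nonincreasing, with values in $[0,M]$. For $\tau'<\tau$, splitting the infimum at $\tau$ gives

$$\min\{V(\tau),\ U(\tau)+c(\tau-\tau')\}\le U(\tau')\le U(\tau)+c(\tau-\tau').$$

In particular $U$ is Lipschitz. If $\tau\in E$, then $U(\tau)<V(\tau)$. Thus $U(\tau')=U(\tau)+c(\tau-\tau')$ for all $\tau'<\tau$ close enough to $\tau$. Up to a null set, $E$ is therefore contained in $\{U'=-c\}$. Since $U'\le0$ almost everywhere and $\int(-U')\le M$, this set has measure at most $M/c$. Letting $c\to\kappa$ completes the proof. □
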